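# The Information Loss of Perfect Likeness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much precision must a truthful table give up to leave an adversary's belief about each person's sensitive value exactly as it was? The heterogeneous generalization scheme of Gkountouna et al. pursues this guarantee, *0-likeness*, by generalizing every record to the whole data set whenever the counts of the sensitive values have greatest common divisor 1. Homogeneous grouping does the same.

In this paper, we show that this price is avoidable, and we bound the true price from both sides. We consider $n$ records with $d\ge3$ numerical quasi-identifiers. The adversary knows the quasi-identifiers, the count $n_v$ of each sensitive value, and the mechanism, and has a uniform prior over the arrangements of the values. Let $W$ be the mean earth mover's distance between the holders of a value and the whole population, and let $R_t=\sum_v \frac{n_v}{n}\min\{1,t/n_v\}^{1/d}$. For $t=O(n/\log^6 n)$, we construct a truthful mechanism whose output is independent of the sensitive values of any $t$ individuals, and whose expected loss on *every* data set is at most $W+O(R_t)$. Every such mechanism loses at least $W$. It also loses at least $R_t/21$ if the quasi-identifiers are well separated and $t\le n-\max_v n_v$. The results are information-theoretic; we make no claim on running time.

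## 1 Introduction

Generalization replaces the *quasi-identifiers* (QIs) of each record by ranges, so as to conceal who holds which *sensitive value* (SV). The $\beta$-likeness model [6] lets an adversary's confidence in any SV grow by a factor of at most $1+\beta$. Gkountouna, Doka, Xue, Cao, and Karras [10] combine this model with *heterogeneous* generalization. They divide the records into buckets of equal size and let each published row cover one record from every bucket.

Equal buckets have two costs. The rarest SV limits the bucket size, and hence dictates how much *every* row is generalized. Moreover, for $\beta=0$ the bucket size must divide all SV counts [10, Corollary 1]. If the counts have no common divisor above 1, every row covers everyone.

Table 1 shows that these costs are not inherent. Five people are aged 20, 30, 40, 50, and 60. Four have flu and one has HIV. The table is truthful whoever the latter is, so we may publish it in all five cases and disclose nothing. With $n$ equally spaced people, the same pattern has normalized loss $2/n$, whereas equal buckets have loss 1.

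**Table 1: Perfect likeness with rows of unequal extent**

| Age | 20–30 | 30–40 | 40–50 | 50–60 | 20–60 |
|---|---|---|---|---|---|
| SV | flu | flu | flu | flu | HIV |

In general, no precise table fits all arrangements of the SVs. The table must then depend on the data, and that dependence may itself leak information [18].

In this paper, we determine how little loss perfect likeness requires. We call a mechanism *$t$-perfect* if, under a uniform prior, its output is independent of the SVs of any $t$ individuals. The case $t=1$ is 0-likeness, and larger $t$ covers adversaries who already know the SVs of $t-1$ people. For $d\ge3$ numerical QIs, we prove the following.

- Every $t$-perfect mechanism loses at least $W$. On well-separated QIs with $t\le n-\max_v n_v$, it also loses at least $R_t/21$ (Theorem 1).
- For all QIs and SV counts, some $t$-perfect mechanism has expected loss $O(R_t)$ on a uniformly random arrangement (Theorem 3).
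- For all QIs and SV counts, some $t$-perfect mechanism has expected loss at most $W+O(R_t+\sqrt{t/n}\,\log n)$ on every arrangement, however correlated with the QIs (Theorem 4).

All constants are absolute. For instance, take well-separated QIs and three randomly arranged SVs, one of which occurs once. For every fixed $\beta$, the bucketization of [10] and homogeneous grouping both lose $\Omega(1)$ (Theorem 2). Our expected loss is $O(n^{-1/d})$, with $\beta=0$.

## 2 Background and Related Work

**Bounding Confidence.** Cao and Karras [6] introduced $\beta$-likeness and enforced it on homogeneous groups. Wang et al. [16] adapt group sizes to value-specific thresholds. Xiao et al. [18] treat adversaries who know the algorithm, and Martin et al. [13] treat adversaries with a bounded amount of background knowledge.

**Abandoning Regularity.** Heterogeneous generalization goes back to Gionis et al. [9]. Later schemes [7, 10, 17] use *regular* graphs between records and rows to make all matches equiprobable. Accordingly, [10] measures confidence in an SV by its frequency among a record's matches. Our matches are not equiprobable, so we impose the confidence bound directly on the Bayesian posterior.

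**Perfect Privacy.** A release that is independent of each single sample has *perfect sample privacy*, a notion due to Rassouli et al. [15]. We adopt their view of a mechanism as a decomposition of the prior into admissible posteriors. They measure utility by mutual information and do not require truthfulness.

**Bounded Independence.** Boppana et al. [5] show that some $t$-wise uniform distribution on $D$ bits has Hamming weight always within $O(\sqrt{tD})$ of $D/2$. We need to decompose the *entire* binomial distribution into such pieces. To do so, we combine duality with hypercontractivity, as in [2]. Repairing marginals by mixing, which we do in Section 5, appears in [1]. Our bound on the number of people in a row is an analogue, for sampling without replacement, of [3, Theorem 27].

**Measuring Utility.** Like [10], we use the Global Certainty Penalty (GCP). We scale each attribute to $[0,1]$. The *cost* of an axis-parallel box is its mean side length, which is its diameter under $\rho(x,y)=\|x-y\|_1/d$. The GCP of a table is the mean cost of its boxes. Rates of order $n^{-1/d}$, and their multiscale analysis, are familiar from empirical transport [8] and from differentially private synthetic data [4]. Generating counts by repeated halving follows [12].

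## 3 Delimiting the Loss

Fix QI vectors $Q=(q_1,\dots,q_n)$ in $[0,1]^d$, with $n\ge2$ and $d\ge3$. Fix positive SV counts $n_v$ with sum $n$, and an integer $1\le t\le n$. Put $\phi_v=n_v/n$. An *arrangement* $S=(s_1,\dots,s_n)$ gives each value $v$ to $n_v$ individuals.

**Definition 1 (Mechanism).** *A* table *consists of $n$ rows, each a box in $[0,1]^d$ with an SV. It is* truthful *for $S$ if the individuals can be matched one-to-one to the rows so that the row of $i$ contains $q_i$ and carries $s_i$. A* mechanism *maps each arrangement $S$ to a random table $T$ that is truthful for $S$.*

**Definition 2 (Likeness).** *Let $S$ be uniformly distributed. A mechanism is* $\beta$-like *if $\Pr[s_i=v\mid T]\le(1+\beta)\phi_v$ for all $i$, $v$, and outputs $T$. It is* $t$-perfect *if $T$ is independent of $(s_i)_{i\in I}$ for every set $I$ of $t$ individuals.*

This is the posterior of an adversary who knows $Q$, the counts, and the mechanism. A mechanism is 0-like exactly when it is 1-perfect.

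**Problem 1.** *Find a $t$-perfect mechanism with low expected GCP on every arrangement.*

Let $\mu$ be the empirical distribution of $Q$, and $\mu_v$ that of the $q_i$ with $s_i=v$. Let EMD denote the least expected $\rho$-distance under a coupling of two distributions. We define

$$W(S)=\sum_v\phi_v\,\mathrm{EMD}(\mu_v,\mu),\qquad r(N)=\min\{1,t/N\}^{1/d},\qquad R_t=\sum_v\phi_v\,r(n_v).$$

With $m$ distinct SVs, we have $(t/n)^{1/d}\le R_t\le(tm/n)^{1/d}$, where the upper bound is Jensen's inequality.

### 3.1 The Cost of Correlation

**Lemma 1.** *Let $T$ be truthful for every arrangement in the support of a distribution with $\Pr[s_i=v]=\phi_v$ for all $i,v$. Let $S$ be any arrangement.*

*(a) If $T$ is truthful for $S$, then $GCP(T)\ge W(S)$.*

*(b) We can make $T$ truthful for $S$ by enlarging its boxes, raising its GCP by at most $W(S)$.*

*Proof.* Draw an arrangement from the distribution, fix a truthful matching for it, and pick a uniformly random row with value $v$. Its partner is individual $i$ with probability $\phi_v/n_v=1/n$. Thus we have coupled a uniform $v$-row with a point that lies in its box and has law $\mu$.

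For (a), the partner of that row under a truthful matching for $S$ lies in the same box and has law $\mu_v$. Hence $\mathrm{EMD}(\mu_v,\mu)$ is at most the mean cost of the $v$-rows.

For (b), compose our coupling with an optimal coupling of $\mu$ and $\mu_v$. This gives a fractional perfect matching between the $v$-rows and the holders of $v$ in $S$, with mean point-to-box distance at most $\mathrm{EMD}(\mu_v,\mu)$. By Birkhoff's theorem, some perfect matching does as well. Stretch each box to reach its partner; its cost grows by exactly that distance. □

### 3.2 The Cost of Rare Values

We call $Q$ *well separated* if all pairwise $\rho$-distances are at least $\delta=n^{-1/d}/6$. Such sets exist for all $n$ and $d$. Indeed, a $\rho$-ball of radius $\delta$ has volume $(2d\delta)^d/d!\le(2e\delta)^d<1/n$, so we can choose the points greedily.

**Lemma 2.** *If $Q$ is well separated, a box that contains $k\ge2$ individuals costs at least $(k/n)^{1/d}/12$.*

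*Proof.* Let the sides be $a_1,\dots,a_d$, with mean $a$. Since $k\ge2$, we have $a\ge\delta$. A half-open cube of side $\delta$ holds at most one individual, so $k\le\prod_j(1+a_j/\delta)\le(1+a/\delta)^d\le(2a/\delta)^d$. □

**Theorem 1.** *Let $T$ be an output of a mechanism on arrangement $S$.*

*(a) If the mechanism is $t$-perfect, then $GCP(T)\ge W(S)$.*

*(b) If it is $t$-perfect, $Q$ is well separated, and $t\le n-\max_vn_v$, then $GCP(T)\ge R_t/21$.*

*(c) If it is $\beta$-like, $Q$ is well separated, and $(1+\beta)\phi_v<1$ for all $v$, then $GCP(T)\ge(1+\beta)^{-1/d}R_1/12$.*

*Proof.* Part (a) is Lemma 1(a) applied to the posterior.

Now fix a row with value $v$ whose box contains $k$ individuals. Let $X$ count those among them who hold $v$. By truthfulness, $X\ge1$ throughout the posterior. In case (c), this gives $1\le k(1+\beta)\phi_v$. Hence $k\ge2$, and Lemma 2 yields the bound.

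In case (b), we first note that $k>t$. Otherwise the event $X=0$ would retain its prior probability, which is positive because $k\le n-n_v$. We claim that

$$k\ge\tfrac n5\min\{1,t/n_v\}.\tag{1}$$

Suppose not. Then $k<n/5$ and $\lambda:=k\phi_v<t/5$, so $\phi_v<1/5$. Let $s$ be the even number among $t$ and $t+1$, and let $P(X)=\sum_{j<s}(-1)^j\binom Xj$. The Bonferroni inequalities give

$$P(X)\le\mathbf 1[X=0]\le P(X)+\tbinom Xs .$$

Thus the posterior mean of $P(X)$ is at most 0. Under the prior, $\Pr[X=0]\ge(1-5\phi_v/4)^k\ge e^{-2\lambda}$ and $\mathbb E\binom Xs\le\lambda^s/s!$. Hence the prior mean of $P(X)$ is at least $e^{-2s/5}-(e/5)^s>0$. But $P$ has degree at most $t$, so the two means are equal. This contradiction proves (1).

By Lemma 2, the row costs at least $r(n_v)/(12\cdot5^{1/3})\ge r(n_v)/21$. □

### 3.3 The Cost of Equal Buckets

Earlier schemes pay for the smallest count, $n_{\min}$, where $R_1$ averages over all counts.

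**Theorem 2.** *Consider either the $\beta$-likeness scheme of [10, Algorithms 2 and 3], or a homogeneous grouping in which each value $v$ has frequency at most $(1+\beta)\phi_v$ in every group. If $Q$ is well separated and $(1+\beta)n_{\min}\le n/2$, then*

$$GCP\ge\frac{n_{\min}^{-1/d}}{24(1+\beta)^2}.$$

*For any $Q$, if $\beta=0$ and $\gcd_v n_v=1$, then every row contains all of $Q$.*

*Proof.* By [10, Equation (7)], the bucket size satisfies $c\le(1+\beta)n_{\min}$. Each row covers one record from each of the $\lfloor n/c\rfloor\ge\max\{2,n/(2c)\}$ buckets without dummy records, so Lemma 2 applies to every row.

In a grouping, a group with $j\ge1$ holders of the rarest value has at least $jn/((1+\beta)n_{\min})\ge2$ members. Such groups contain at least $n/(1+\beta)$ records in total, and Lemma 2 applies to their rows.

Finally, let $\beta=0$ and $\gcd_vn_v=1$. Then the bucket size is 1. A group of size $g$ must contain exactly $gn_v/n$ holders of each $v$, which forces $g=n$. □

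## 4 Heterogeneous Perfect Likeness

We design the mechanism backwards. We generate a uniform arrangement from public *seeds* and private coins. The seeds will say nothing about any $t$ individuals, yet confine the arrangement enough for one precise table to fit all outcomes of the coins. Given real data, the mechanism samples the seeds from their conditional distribution.

All seeds are independent copies of a variable $Z$ with $\Pr[Z=j]=\theta^{j-1}-\theta^j$ for $j\ge1$, where $\theta=8^{-t}$. We have $\mathbb Ee^{tZ}\le e^t/(1-e/8)\le e^{2t}$. By Jensen's inequality,

$$\mathbb EZ\le2,\qquad \mathbb Ee^{xZ}\le e^{2x}\quad(0\le x\le t).\tag{2}$$

### 4.1 Splitting a Binomial

**Lemma 3.** *For each integer $D\ge0$, there are distributions $\mathcal L_{D,j}$ on $\{0,\dots,D\}$ with $\sum_j\Pr[Z=j]\,\mathcal L_{D,j}=\mathrm{Bin}(D,\frac12)$. Each $\mathcal L_{D,j}$ has the same first $t$ moments as $\mathrm{Bin}(D,\frac12)$ and is supported within distance $3\sqrt{jtD}$ of $D/2$.*

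*Proof.* Let $X\sim\mathrm{Bin}(D,\frac12)$, and let $E_j$ be the event $|X-D/2|>3\sqrt{jtD}$. By Hoeffding's inequality, $\Pr[E_j]\le2e^{-18jt}$.

Let $p=p(X)$ be a polynomial of degree at most $t$. Bonami's lemma [14, Section 9.1] states that $\|p\|_4\le3^{t/2}\|p\|_2$ for every polynomial of degree at most $t$ in independent fair bits. With Hölder's inequality $\|p\|_2^2\le\|p\|_1^{2/3}\|p\|_4^{4/3}$, this gives $\|p\|_2\le3^t\|p\|_1$. By Cauchy–Schwarz,

$$\mathbb E\big[|p|\mathbf 1_{E_j}\big]\le\sqrt2\,3^te^{-9jt}\,\mathbb E|p|\le\tfrac{\theta^j}5\,\mathbb E|p|,\quad\text{hence}\quad \mathbb E\big[|p|\mathbf 1_{E_j}\big]\le\tfrac{\theta^j}4\,\mathbb E\big[|p|\mathbf 1_{E_j^c}\big].$$

So $p\mathbf 1_{E_j^c}\mapsto\mathbb E[p\mathbf 1_{E_j}]$ is a well-defined linear functional of norm at most $\theta^j/4$ on a subspace of $L^1$. By Hahn–Banach, there is a function $h_j$ of $X$ that vanishes on $E_j$, has $|h_j|\le\theta^j/4$, and satisfies $\mathbb E[ph_j]=\mathbb E[p\mathbf 1_{E_j}]$ for all such $p$.

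Put $F_0=0$ and $F_j=(1-\theta^j)(\mathbf 1_{E_j^c}+h_j)\ge0$. Then $\mathbb E[pF_j]=(1-\theta^j)\,\mathbb Ep$, and $F_j\to1$ pointwise. The sequence is nondecreasing. Indeed, for $j\ge2$, the function $F_{j-1}$ vanishes on $E_{j-1}$, while off $E_{j-1}$,

$$F_j-F_{j-1}\ge\theta^{j-1}-\theta^j-\theta^j/4-\theta^{j-1}/4>0.$$

Let $\mathcal L_{D,j}$ have density $(F_j-F_{j-1})/\Pr[Z=j]$ with respect to the binomial. □

### 4.2 Halving a List

Take a list of $N$ positions. Recursively split each interval $J$ with $|J|\ge2$ into its first $\lceil|J|/2\rceil$ positions and the rest, and give $J$ a seed $Z_J$. Each half has between $1/3$ and $2/3$ of the positions of $J$. Interval sizes at depth $j$ are within a factor 2 of $N/2^j$. For any interval $U$ of positions, define

$$\gamma_J(U)=12\sqrt{t/|J|}\,\min\{|J\cap U|,|J\setminus U|\},\qquad \Delta(U)=\sum_J\gamma_J(U)Z_J .$$

At each depth, at most two intervals $J$ have $\gamma_J(U)\ne0$. Moreover, $\gamma_J(U)\le12\sqrt t\min\{\sqrt{|J|},|U|/\sqrt{|J|}\}$. Summing two geometric series gives the first bound below, and the second is immediate:

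$$\sum_J\gamma_J(U)=O\big(\sqrt{t|U|}\big),\qquad \sum_{U\in\mathcal U}\gamma_J(U)\le12\sqrt{tN}\ \text{ for any disjoint family }\mathcal U.\tag{3}$$

**Lemma 4.** *For $0\le k\le N$, we can generate a set $A$ of $k$ positions from the seeds and private coins so that:*

*(a) $A$ is uniform among the $k$-subsets.*

*(b) Conditioning on the seeds does not change the joint law of any $t$ or fewer membership indicators.*

*(c) Every outcome satisfies $\big||A\cap U|-k|U|/N\big|\le\Delta(U)$ for every interval $U$.*

*Proof.* We generate the counts $|A\cap J|$ from the top down. Suppose that $J$, with halves $J_0$ and $J_1$, has count $c$. Pair the positions of $J_1$ with positions of $J_0$, leaving at most one position of $J_0$ unpaired. Draw an auxiliary uniform $c$-subset of $J$. Say that it contains $a$ whole pairs, exactly one position from each of $D$ pairs, and $a'\in\{0,1\}$ unpaired positions. Given $(a,D,a')$, its count in $J_0$ has the law of $a+a'+\mathrm{Bin}(D,\frac12)$.

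We give $J_0$ the count $c_0=a+a'+X$ with $X\sim\mathcal L_{D,Z_J}$, and give $J_1$ the count $c-c_0$. Averaged over $Z_J$, the count $c_0$ is hypergeometric, which proves (a).

For (b), write $(c)_u$ for the falling factorial. We claim that, given the seeds and the count $c$, any $u\le t$ positions of $J$ all belong to $A$ with probability $(c)_u/(|J|)_u$. This is clear for singletons. Otherwise, let $u_0$ of the positions lie in $J_0$ and $u_1$ in $J_1$. By induction, the probability is

$$\frac{\mathbb E\big[(c_0)_{u_0}(c-c_0)_{u_1}\big]}{(|J_0|)_{u_0}(|J_1|)_{u_1}} .$$

This depends only on the first $t$ moments of $c_0$, which are the hypergeometric ones for every value of $Z_J$. The claim follows, and inclusion–exclusion gives (b).

For (c), note that $c_0=c/2+a'/2+(X-D/2)$. Hence

$$\big|c_0-c|J_0|/|J|\big|\le|X-D/2|+\tfrac12\le4Z_J\sqrt{t|J|}.$$

On each half of $J$, let $\psi_J$ be the density of $A$ in that half minus its density in $J$. Let $\psi_J$ vanish outside $J$. Then $\psi_J$ sums to zero and $|\psi_J|\le12Z_J\sqrt{t/|J|}$. So its sum over $U$ is at most $\gamma_J(U)Z_J$ in absolute value. Now use the telescoping identity $\mathbf 1_A-k/N=\sum_J\psi_J$. □

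### 4.3 Bucketization

Like the 0-likeness scheme of [10], we use *pure* buckets, each holding a single SV. Ours have unequal sizes.

Lay out $n$ *tokens* in a line, labeled with SVs, so that the $n_v$ tokens of each value are consecutive. Recursively halve every interval of tokens that has more than one label. The leaves of the resulting *bucket tree* are our buckets. Node $w$ has $N_w$ tokens. A bijection $\pi$ from individuals to tokens induces an arrangement.

Let $L=\lceil\log_2n\rceil$. A *cell* of level $i\le L$ is a dyadic cube of side $2^{-i}$. Cells form a tree whose root is $[0,1]^d$. A cell *lies in* itself and in its ancestors. A *slot* is a copy of a cell. We keep lists of slots in depth-first order, so the slots that lie in a cell $u$ form an interval $U(u)$.

A *quota* is a function $G$ from cells to nonnegative integers such that $G(u)\ge\sum_{u'}G(u')$, where $u'$ ranges over the children of $u$. Its *list* has $G(u)-\sum_{u'}G(u')$ copies of each cell $u$. Exactly $G(u)$ slots of this list lie in $u$.

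**Lemma 5.** *Suppose that a collection has $G([0,1]^d)$ slots, of which at least $G(u)$ lie in $u$, for each cell $u$. Then it can be matched one-to-one to the list of $G$ so that each slot lies in its partner.*

*Proof.* Process the cells from the bottom up. On reaching $u$, exactly $\sum_{u'}G(u')$ of the slots lying in $u$ have been used. Enough remain for the copies of $u$. □

**Algorithm 1: Generating a table and a bijection**

1. Give the root of the bucket tree one slot per individual, namely a level-$L$ cell containing its QI vector.
2. At each internal node $w$, from the top down, apply Lemma 4 with fresh seeds to the list of $w$, where $k$ is the size of the first child. Send $A$ to that child and the remaining slots to the other.
3. For each child $w'$ of $w$, set $G([0,1]^d)=N_{w'}$. For the other cells, from the bottom up, set
$$G(u)=\max\Big\{0,\ \Big\lceil \tfrac{N_{w'}}{N_w}|U(u)|-\Delta(U(u))\Big\rceil,\ \sum_{u'}G(u')\Big\}.$$
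Give $w'$ the list of $G$, and match the slots sent to $w'$ to that list by Lemma 5.
4. At each bucket, match its slots to its tokens uniformly at random.
5. Return the table $T_z$ of all bucket slots, each with its bucket's SV, and the composition $\pi$ of the matchings.

Here $z$ is the vector of all seeds. Step 3 is well defined. Lemma 4(c) holds for both $A$ and its complement, so by induction at least $G(u)$ of the slots sent to $w'$ lie in $u$. This also gives the quota inequality at the root cell. Crucially, the lists depend on the seeds alone. Thus $T_z$ is a function of $z$, and it is truthful for every $\pi$ that can occur with $z$.

### 4.4 Proof of Perfect Likeness

A random bijection is *$t$-wise uniform* if the images of any $t$ or fewer elements are distributed as under a uniform bijection.

**Lemma 6.** *The bijection $\pi$ is uniform. Given $z$, it is $t$-wise uniform.*

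*Proof.* We prove both statements for the bijection from the slots of a node to its tokens, for any list at that node, by induction from the buckets. At a bucket they are immediate. Consider a node with $N$ tokens, $k$ of them in its first child.

Given this node's seeds and $A$, the children's bijections are independent and uniform. As $A$ is uniform, so is the combined bijection.

Now condition on all seeds. The children's lists are fixed. Their bijections are $t$-wise uniform, and independent of each other and of $A$. Prescribe distinct tokens for $u\le t$ slots, with $u_0$ tokens in the first child and $u_1$ in the second. By Lemma 4(b), the slots go to the correct children with probability $(k)_{u_0}(N-k)_{u_1}/(N)_u$. Given any such $A$, they receive the prescribed tokens with probability $1/((k)_{u_0}(N-k)_{u_1})$. The product is $1/(N)_u$. □

### 4.5 Proof of the Loss Bound

**Lemma 7.** *There is an absolute constant $C$ such that $\mathbb E\,GCP(T_z)\le CR_t$ and, for all $y\ge0$,*

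$$\Pr\big[GCP(T_z)>CR_t+36y\sqrt{t/n}\,\big]\le e^{-ty}.$$

*Proof.* Let $b$ range over the buckets. We first show that

$$\sum_b\frac{N_b}n\,r(N_b)=O(R_t).\tag{4}$$

A value $v$ has at most two buckets at each depth, because their parents must straddle an end of its token interval. Each has size at most $n_v$. Since $1-1/d\ge2/3$, a geometric series gives $\sum N_b^{1-1/d}=O(n_v^{1-1/d})$ over these buckets. This handles $n_v>t$. For $n_v\le t$, use $\sum N_b=n_v$.

Let $f_i(w)$ be the fraction of the slots of $w$ whose level is less than $i$. The mean cost of the slots of $w$ is

$$2^{-L}+\sum_{i=1}^L2^{-i}f_i(w)\ \le\ 2^{-I}+\sum_{i=1}^I2^{-i}f_i(w)\qquad(0\le I\le L).\tag{5}$$

At the root, $f_i=0$ for $i\le L$. Let $\Delta_{w,i}$ be the sum of $\Delta(U(u))$ over the level-$i$ cells $u$, computed at node $w$. By Step 3, each child $w'$ of $w$ satisfies

$$f_i(w')\le f_i(w)+\Delta_{w,i}/N_{w'}\le f_i(w)+3\Delta_{w,i}/N_w.$$

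Take $I_b=\lfloor\log_2(1/r(N_b))\rfloor\le L$. Then $2^{-I_b}\le2r(N_b)$, and $t/N_b\le2^{-dI_b}$ whenever $I_b\ge1$. By (4) and (5), $GCP(T_z)\le O(R_t)+Y$, where

$$Y=\sum_b\frac{N_b}n\sum_{i=1}^{I_b}2^{-i}\sum_{w\text{ above }b}\frac{3\Delta_{w,i}}{N_w}=\sum_{w,J}a_{w,J}Z_{w,J}.$$

The coefficients $a_{w,J}\ge0$ arise by expanding $\Delta$, and depend only on the seeds strictly above $w$. The sizes of the buckets below $w$ add up to $N_w$. Hence the second bound in (3) gives $a_{w,J}\le\alpha:=36\sqrt{t/n}$.

There are $2^{di}$ cells of level $i$. By the first bound in (3) and Cauchy–Schwarz, the coefficients of $\Delta_{w,i}$ add up to $O(\sqrt{t2^{di}N_w})$. So, for an absolute constant $C'$,

$$\sum_Ja_{w,J}\le\Lambda_w:=C'\sum_{b\text{ below }w}\frac{N_b}n\sum_{i=1}^{I_b}2^{i(d/2-1)}\sqrt{t/N_w}.$$

The numbers $\Lambda_w$ are deterministic. Along the path above a bucket, sizes grow by a factor of at least $3/2$ per step. Also, $2^{d/2-1}\ge\sqrt2$ because $d\ge3$. Summing both geometric series, we get

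$$\sum_w\Lambda_w=O\Big(\sum_b\frac{N_b}n\,2^{I_b(d/2-1)}\,2^{-dI_b/2}\Big)=O(R_t).$$

Expose the seeds node by node, parents first, and apply (2). This gives $\mathbb EY\le2\sum_w\Lambda_w$ and $\mathbb Ee^{tY/\alpha}\le\exp(2t\sum_w\Lambda_w/\alpha)$. Markov's inequality completes the proof. □

**Theorem 3.** *For every $Q$ in dimension $d\ge3$, all SV counts, and $1\le t\le n$, there is a $t$-perfect mechanism with expected GCP $O(R_t)$ on a uniformly random arrangement.*

*Proof.* Given $S$, draw $\pi$ uniformly among the bijections that induce $S$. Draw $z$ from its conditional law given $\pi$ in Algorithm 1, and publish $T_z$. This table is truthful for $S$. If $S$ is uniform, then so is $\pi$, and $(z,\pi)$ has the same law as in Algorithm 1. Lemmas 6 and 7 apply. □

Under the conditions of Theorem 1(c), relaxing 0-likeness to $\beta$-likeness therefore saves at most a factor $O((1+\beta)^{1/d})$ on random arrangements.

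## 5 Correlated Data

Theorem 3 says little about arrangements in which SVs correlate with QIs, since those are rare under the prior. By Lemma 1(b), a cheap table can be stretched to fit such an arrangement. However, the stretching would reveal information. We cancel it by occasionally publishing the same stretched table for ordinary arrangements.

### 5.1 Perturbing the Bijection

Let $K$ be the set of permutations that move at most $4t$ individuals, so $|K|\le n^{4t}$. Draw $\kappa\in K$ uniformly and independently of Algorithm 1. Let $\nu_z$ be the law of $\pi\circ\kappa$ given $z$. By Lemma 6, each $\nu_z$ is $t$-wise uniform, and their average over $z$ is uniform.

Let $G_v(u)$ count the $v$-rows of $T_z$ that lie in $u$. Replace it by $\max\{0,G_v(u)-4t\}$ at every cell except the root. The result is again a quota. The lists of these quotas form a table $T'_z$, which is truthful on the support of $\nu_z$ by Lemma 5.

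Among the $v$-rows, each fraction $f_i$ grows by at most $\min\{1,4t2^{di}/n_v\}$. By the left side of (5), their mean cost grows by at most $\sum_i2^{-i}\min\{1,4t2^{di}/n_v\}=O(r(n_v))$. Hence

$$GCP(T'_z)\le GCP(T_z)+O(R_t).\tag{6}$$

We call a function of a bijection *local* if it depends on the images of at most $t$ individuals. Put $M=(3n)^{6t}$.

**Lemma 8.** *For every $z$ and every bijection $\sigma$, there is a real function $h_{z,\sigma}$ on bijections such that $|h_{z,\sigma}|\le M\nu_z$ and $\sum_\tau h_{z,\sigma}(\tau)F(\tau)=F(\sigma)$ for all local $F$.*

*Proof.* Fix $\pi$. Every permutation is a product of two involutions, so write $\sigma=\pi\circ\iota\circ\iota'$. The two involutions consist of at most $n$ transpositions in total, which we treat as distinct labeled objects. For a subset $x$ of them, let $\pi_x$ be the same composition with only the transpositions in $x$ retained.

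We can find the image of an individual under $\pi_x$ with at most two adaptive membership queries to $x$. So $F(\pi_x)$ has a decision tree of depth at most $2t$, and is a polynomial of degree at most $2t$ in the indicators of $x$. Evaluating this polynomial at the full set gives

$$F(\sigma)=\sum_{|y|\le2t}\ \sum_{x\subseteq y}(-1)^{|y\setminus x|}F(\pi_x).$$

The sum has at most $(2n+1)^{2t}\le(3n)^{2t}$ terms, and each $\pi_x$ in it belongs to $\pi K$. Collecting terms gives weights that do not depend on $F$, vanish outside $\pi K$, and have absolute value at most $(3n)^{2t}$.

Let $h_{z,\sigma}$ be the average of these weights over $\pi$ given $z$. Then

$$|h_{z,\sigma}(\tau)|\le(3n)^{2t}\Pr[\tau\in\pi K\mid z]=(3n)^{2t}|K|\,\nu_z(\tau)\le M\nu_z(\tau).\qquad\square$$

### 5.2 Proof of Optimality

**Theorem 4.** *For every $Q$ in dimension $d\ge3$, all SV counts, and $1\le t\le n$, there is a $t$-perfect mechanism such that, for every arrangement $S$,*

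$$\mathbb E[GCP\mid S]\le W(S)+O\big(R_t+\sqrt{t/n}\,\log n\big).$$

*Proof.* Apply Lemma 7 with $y=8\ln(3n)$, and then (6). We obtain a threshold $\Gamma=O(R_t+\sqrt{t/n}\log n)$ such that

$$p:=\Pr[GCP(T'_z)>\Gamma]\le(3n)^{-8t}.$$

Call $z$ *good* if $GCP(T'_z)\le\Gamma$, and *bad* otherwise. Note that $2Mp/(1-p)\le1/n$. For good $z$ and any bijection $\sigma$, define

$$g(z)=\frac{\Pr[z]}{1-p},\qquad \eta(\sigma)=\sum_{z'\text{ bad}}\Pr[z']\,\nu_{z'}(\sigma),\qquad \omega_{z,\sigma}=M\nu_z-h_{z,\sigma}.$$

Then $\eta$ has total mass $p$, and $0\le\omega_{z,\sigma}\le2M\nu_z$.

We define a joint law of a bijection $\tau$ and a *message*. A message is either a good $z$, or a pair $(z,\sigma)$ with $z$ good:

$$\begin{aligned}
\mathsf P[(z,\sigma),\tau]&=g(z)\,\eta(\sigma)\big(\mathbf 1[\tau=\sigma]+\omega_{z,\sigma}(\tau)\big),\\
\mathsf P[z,\tau]&=g(z)\Big((1-p)\nu_z(\tau)-\sum_\sigma\eta(\sigma)\,\omega_{z,\sigma}(\tau)\Big).
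\end{aligned}$$

These masses are nonnegative because $2Mp\le1-p$. For fixed $\tau$, they add up to $\eta(\tau)+\sum_{z\text{ good}}\Pr[z]\nu_z(\tau)=1/n!$.

Given $S$, the mechanism draws $\tau$ uniformly among the bijections that induce $S$, and then draws a message from $\mathsf P[\,\cdot\mid\tau]$. On message $z$, it publishes $T'_z$. On message $(z,\sigma)$, it publishes $T'_z$ stretched, by Lemma 1(b), to fit the arrangement of $\sigma$.

*Truthfulness.* If a message has positive mass with $\tau$, then either $\nu_z(\tau)>0$ or the message is $(z,\tau)$. In both cases the published table is truthful for $S$.

*Privacy.* Let $F$ be local, with mean $\bar F$ under the uniform law. It has the same mean under each $\nu_z$, so $\sum_\sigma\eta(\sigma)F(\sigma)=p\bar F$. By Lemma 8,

$$\sum_\tau\mathsf P[(z,\sigma),\tau]F(\tau)=g(z)\eta(\sigma)M\bar F,\qquad \sum_\tau\mathsf P[z,\tau]F(\tau)=g(z)(1-pM)\bar F.$$

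Dividing by the same identities for $F=1$, we see that $F$ has mean $\bar F$ given any message. The table is a function of the message, so the mechanism is $t$-perfect.

*Loss.* Given $\tau$, a message $(z,\sigma)$ with $\sigma\ne\tau$ occurs with probability at most

$$n!\sum_{z\text{ good}}g(z)\,2Mp\,\nu_z(\tau)\le\frac{2Mp}{1-p}\le\frac1n .$$

Such a message yields GCP at most 1. Every other message yields GCP at most $\Gamma+W(S)$. Finally, $1/n\le R_t$. □

**Corollary 1.** *Let $d\ge3$ and $t=O(n/\log^6n)$. The mechanism of Theorem 4 has expected GCP between $W(S)$ and $W(S)+O(R_t)$ on every arrangement $S$. If, in addition, $Q$ is well separated and $t\le n-\max_vn_v$, its expected GCP is $\Theta(W(S)+R_t)$. It is then within a constant factor of every $t$-perfect mechanism on every arrangement.*

*Proof.* For such $t$, we have $\sqrt{t/n}\log n=O((t/n)^{1/3})=O(R_t)$. Combine Theorems 1 and 4. □

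## 6 Resistance to Attacks

Consider an adversary with the uniform prior who knows the mechanism and the SVs of $t-1$ fixed individuals. A $t$-perfect table leaves this adversary's belief about any other individual unchanged. Under that prior, no attack predicts a target's SV better with the table than without it, whether it reverse-engineers the algorithm or trains a classifier.

The guarantee does depend on the prior. It does not cover an adversary who expects SVs to correlate with QIs, as in the deFinetti attack [11]. To such an adversary, the stretched boxes of Section 5 may be highly informative. Theorem 4 therefore marks the limit of what this threat model permits, and is not a recommendation for deployment. Our bounds concern GCP only, and do not address query accuracy.

## 7 Conclusions

We showed that the total loss incurred by earlier 0-likeness schemes stems from equal buckets and homogeneous groups. For $d\ge3$ numerical QIs and a uniform prior, perfect likeness costs the transport distance $W$ plus a term in which each SV pays according to its own count. Under the conditions of Corollary 1, this is tight up to a constant factor on every data set. Protecting all sets of $t$ individuals multiplies the second term by at most $t^{1/d}$.

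We leave open the cases $d\le2$, the optimal loss on correlated data for $\beta>0$, and an efficient implementation of Theorem 4.

## References

[1] Noga Alon, Oded Goldreich, and Yishay Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inf. Process. Lett.*, 88(3), 2003.

[2] Per Austrin and Johan Håstad. Randomly supported independence and resistance. *SIAM J. Comput.*, 40(1), 2011.

[3] Itai Benjamini, Ori Gurel-Gurevich, and Ron Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

[4] March Boedihardjo, Thomas Strohmer, and Roman Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Relat. Fields*, 2024.

[5] Ravi Boppana, Johan Håstad, Chin Ho Lee, and Emanuele Viola. Bounded independence versus symmetric tests. *ACM Trans. Comput. Theory*, 11(4), 2019.

[6] Jianneng Cao and Panagiotis Karras. Publishing microdata with a robust privacy guarantee. *PVLDB*, 5(11), 2012.

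[7] Katerina Doka, Mingqiang Xue, Dimitrios Tsoumakos, and Panagiotis Karras. $k$-anonymization by freeform generalization. In *ASIACCS*, 2015.

[8] Richard M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40(1), 1969.

[9] Aristides Gionis, Arnon Mazza, and Tamir Tassa. $k$-anonymization revisited. In *ICDE*, 2008.

[10] Olga Gkountouna, Katerina Doka, Mingqiang Xue, Jianneng Cao, and Panagiotis Karras. One-off disclosure control by heterogeneous generalization. In *USENIX Security*, 2022.

[11] Daniel Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.

[12] János Komlós, Péter Major, and Gábor Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32, 1975.

[13] David J. Martin, Daniel Kifer, Ashwin Machanavajjhala, Johannes Gehrke, and Joseph Y. Halpern. Worst-case background knowledge for privacy-preserving data publishing. In *ICDE*, 2007.

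[14] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] Borzoo Rassouli, Fernando E. Rosas, and Deniz Gündüz. Data disclosure under perfect sample privacy. *IEEE Trans. Inf. Forensics Secur.*, 15, 2020.

[16] Ke Wang, Peng Wang, Ada Wai-Chee Fu, and Raymond Chi-Wing Wong. Generalized bucketization scheme for flexible privacy settings. *Inf. Sci.*, 348, 2016.

[17] Wai Kit Wong, Nikos Mamoulis, and David Wai Lok Cheung. Non-homogeneous generalization in privacy preserving data publishing. In *SIGMOD*, 2010.

[18] Xiaokui Xiao, Yufei Tao, and Nick Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM TODS*, 35(2), 2010.
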